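# Split-Half Error Bars for Koopman Spectra: A Factor of $N$ Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The true Koopman spectrum of a pretrained transformer is unknown, so Dhor and Chen assess its sampling error by fitting two halves of the data and matching the resulting eigenvalues. We determine how much error this comparison can hide in their Gaussian observation model. For a dictionary of size $N$, the answer is a factor of order $N$.

We construct a realisation whose split-half distance decays at the rate $M^{-1/2}$ over an $N^2$-fold range of sample sizes $M$, while its true error stays of constant order. Conversely, for every realisation, the *sum* of the matched distances bounds the *largest* true error, up to a constant that depends only on the confidence level. This bound needs no spectral gap, condition number or diagonalisability, and no knowledge of the noise covariance. It overstates the error by at most $O(N)$, and every uniformly valid confidence set overstates it by $\Omega(N)$ on some realisation. If the noise covariance may depend on the active feature, the loss becomes exponential in $N$.

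## 1 Introduction

Koopman spectral analysis lifts the depth recurrence of a transformer to a linear system and estimates the eigenvalues of its $N\times N$ state matrix $A$. Dhor and Chen [1] prove that extended dynamic mode decomposition with control (EDMDc) recovers these eigenvalues from $M$ samples at the rate $M^{-1/2}$. Their bound contains the eigenvector condition number of the unknown $A$, and five of their six main convergence experiments lie below the estimated sample threshold.

Their empirical conclusions therefore rest on the matched distance between spectra fitted to disjoint halves of the data. Its slope against $M$ is read as the convergence exponent [1, §11.2]. Its size is used as the sampling floor for deciding whether two models differ [1, §11.7].

Two accurate fits must agree, by the triangle inequality. We study the converse: *if two independent fits agree, how far can they be from the truth?* The matrix estimate is unbiased, but its eigenvalues can share a large bias that the comparison does not see.

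**Contributions.**

- We prove that the summed split-half distance is a valid finite-sample error bar for every matrix, with a dimension-free constant (Theorem 4.1, Corollary 4.2). The maximum used in [1] thus becomes valid after multiplication by $O(N)$.
- We show that this factor is needed, and that an observed $M^{-1/2}$ rate can be spurious over an $N^2$-fold range of $M$ (Theorem 5.1).
- We show that no other procedure avoids the factor $N$, even with all the data and a known noise law (Theorem 5.2).
- We give an exponential lower bound for a sparse dictionary with feature-dependent Gaussian noise (Theorem 5.5).
- We calibrate the universality criterion of [1] against sampling error (Corollary 6.1).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 treats comparisons between models, and Section 7 states the limitations.

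## 2 Background and Related Work

Bauer–Fike bounds [2] and pseudospectra [3] convert a known bound on a matrix perturbation into a bound on its eigenvalues. The closest statistical work is Wormell's sampling pseudospectrum [4]. It gives finite-sample eigenvalue counts in terms of population quantities, and a data-based test for eigenvalue locations that is calibrated as $M\to\infty$. Its sampling assumptions are broader than ours. Our guarantee is data-based at finite $M$ and uniform in $A$. Dictionary error, studied for example in [5], is a separate matter.

It is classical that changing the corner entry of a Jordan block spreads its eigenvalues over a circle [3]. Davies and Hager [6] showed that random perturbations place most of them near a circle, and Vogel and Zeitouni [7] describe the log-potential of general noisy matrices. So the possibility of a reproducible but biased spectrum is known, and our examples build on it. To our knowledge, a universal limit on this effect and its exact order are new.

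Several ideas in the proofs come from elsewhere. Following roots along a homotopy is standard in spectral variation [8]. We use Tolsa's theorem on analytic capacity [9, 10], which Anderson and Eiderman [11] applied to logarithmic derivatives of polynomials. Our small-ball estimate uses the integration-by-parts method of Malliavin calculus [12]. General small-ball bounds for polynomials [13] and multi-affine polynomials [14] deteriorate with the degree, whereas we need a bound independent of $N$. The two-point argument for confidence sets is standard [15].

## 3 Problem Formulation

### 3.1 The observation model

We use the noisy-invariance model of [1, §7.1] with a real dictionary:
$$
y_i=A\Psi(x_i)+Bu_i+e_i,\qquad i=1,\dots,M.
$$
Split the sample into halves $j=1,2$. Let $X_j,\Xi_j,\mathcal E_j$ have the lifted states, controls and noise vectors as columns. We condition on the design $(X_j,\Xi_j)$ and assume that each stacked design matrix has full row rank.

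**Assumption 1 (Separable Gaussian noise).** We have $\mathcal E_j=U_j\Gamma_jV_j$, where $U_j,V_j$ are fixed real matrices and $\Gamma_1,\Gamma_2$ are independent with i.i.d. standard normal entries.

**Remark 3.1 (On Assumption 1).** The model in [1] is the case $U_j=\sigma I$, $V_j=I$. The assumption also allows correlated coordinates, correlated samples within a half, and a noise amplitude that depends on the state. By conditioning on the amplitudes, it covers Gaussian scale mixtures such as multivariate Student noise.

Let $\tilde X_j$ be the residual of $X_j$ after regression on $\Xi_j$, and put $S_j=\tilde X_j\tilde X_j^\top$. The unregularised EDMDc estimate is $\hat A_j=A+\mathcal E_j\tilde X_j^\top S_j^{-1}$. The two estimates are therefore independent, and
$$
\hat A_j\overset{d}{=}A+U_jGW_j \tag{1}
$$
for some fixed $W_j$. Throughout, $G$ is an $N\times N$ matrix of independent real standard normals.

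### 3.2 Error bars

For multisets $\Lambda=\{\lambda_k\}$ and $Z=\{z_k\}$ of $N$ complex numbers, define
$$
d_\infty(\Lambda,Z)=\min_\pi\max_k|\lambda_k-z_{\pi(k)}|,\qquad
d_1(\Lambda,Z)=\min_\pi\sum_k|\lambda_k-z_{\pi(k)}|,
$$
where $\pi$ ranges over permutations. Write $\Lambda=\sigma(A)$ and $\hat\Lambda_j=\sigma(\hat A_j)$, with algebraic multiplicities. The split-half statistics are
$$
s_\infty=d_\infty(\hat\Lambda_1,\hat\Lambda_2),\qquad
s_1=d_1(\hat\Lambda_1,\hat\Lambda_2)\le Ns_\infty .
$$
The first is the floor used in [1].

**Definition 3.2 (Honest confidence set).** A data-dependent set of spectra is *honest* if it contains $\sigma(A)$ with probability at least $0.9$ for every $A$. We compare its $d_\infty$-diameter with the actual error $\operatorname{err}(A)$, defined as the $0.9$-quantile of $\max_j d_\infty(\hat\Lambda_j,\Lambda)$.

## 4 The Summed Split-Half Distance Is an Honest Error Bar

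### 4.1 Statement

**Theorem 4.1 (No concentration at a wrong spectrum).** There is an absolute constant $C$ such that, for all $N$, all $A,U,W\in\mathbb C^{N\times N}$, every multiset $Z$ of $N$ complex numbers and every $t>0$,
$$
\mathbb P\Big[d_1\big(\sigma(A+UGW),Z\big)<t\,d_\infty\big(\sigma(A),Z\big)\Big]\le Ct .
$$

**Corollary 4.2 (Error bar).** Under Assumption 1, for every $A$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
d_\infty(\hat\Lambda_1,\Lambda)\le\frac C\delta\,s_1\le\frac{CN}\delta\,s_\infty. \tag{2}
$$
The ball of radius $10Cs_1$ about $\hat\Lambda_1$ is thus honest. For every $A$, its diameter is at most $40CN\operatorname{err}(A)$ with probability at least $0.9$.

*Proof.* Condition on the first half and apply Theorem 4.1 to $\hat A_2$, using (1), with $Z=\hat\Lambda_1$ and $t=\delta/C$. For the diameter, use $s_1\le2N\max_jd_\infty(\hat\Lambda_j,\Lambda)$. ∎

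### 4.2 Proof strategy

Let $p,\hat p,q$ be the monic polynomials with roots $\sigma(A)$, $\sigma(A+UGW)$ and $Z$. Write $\mathcal N_\eta=\{e^w:|w|<\eta\}$, an open neighbourhood of $1$ in $\mathbb C$. The proof has three steps.

1. If $Z$ is far from $\sigma(A)$, then $q/p$ is negative along a deterministic curve of large diameter.
2. If the noisy spectrum is close to $Z$ in $d_1$, then $\hat p/q$ is near $1$ on half of that curve, with respect to a suitable measure.
3. At a fixed point, $\hat p/p$ is unlikely to be near a prescribed negative number.

### 4.3 Step 1: a curve on which the polynomials disagree

**Lemma 4.3.** Let $D=d_\infty(\sigma(A),Z)>0$. There is a compact connected set $\gamma\subset\mathbb C$ of diameter at least $D$ such that $q(z)/p(z)$ is real and negative for all $z\in\gamma$ with $p(z)q(z)\ne0$.

*Proof.* The roots of the monic polynomial $(1-a)p+aq$ can be labelled continuously in $a\in[0,1]$ [16, §II.5.2]. This labelling matches $\sigma(A)$ with $Z$, so some path has endpoints at least $D$ apart. Let $\gamma$ be its image. At a point of $\gamma$ with $pq\neq0$, we have $0<a<1$ and $q/p=-(1-a)/a$. ∎

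### 4.4 Step 2: from matching cost to polynomial ratios

We use the following published result.

**Theorem 4.4 (Tolsa [9, 10]).** There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Every compact connected $\gamma\subset\mathbb C$ supports a positive measure $\mu$ such that $\mu(\gamma)\ge c_0\operatorname{diam}\gamma$, every disc of radius $r$ has measure at most $r$, and
$$
\mu\Big\{z\notin\operatorname{supp}\nu:\ \Big|\int\frac{d\nu(\zeta)}{z-\zeta}\Big|\ge\eta\Big\}\le\frac{C_0\|\nu\|}{\eta} \tag{3}
$$
for every $\eta>0$ and every compactly supported complex measure $\nu$ of total variation $\|\nu\|$.

This form combines three statements. A continuum has analytic capacity at least a quarter of its diameter [10, Ch. 1]. Analytic capacity is comparable to the largest mass of a measure with the stated growth whose Cauchy transform has $L^2(\mu)$ operator norm at most one ([9, Thm. 1.1] with [10, Ch. 4]). For such a measure, the truncated Cauchy transforms map finite measures to $L^{1,\infty}(\mu)$ uniformly [10, Ch. 2], which gives (3) by Fatou's lemma.

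**Lemma 4.5.** Let $\mu$ be as in Theorem 4.4. If the roots of $\hat p$ and $q$ are at $d_1$-distance $\ell$, then
$$
\mu\{z:\hat p(z)/q(z)\notin\mathcal N_\eta\}\le\ell+C_0\ell/\eta .
$$

*Proof.* Join each root $\hat\lambda_k$ of $\hat p$ to its matched root $z_k$ by a segment. By the growth condition, $\mu$ has no atoms and the union of the segments has measure at most $\ell$. Off this union,
$$
\frac{\hat p(z)}{q(z)}=\exp\sum_k\int_{\hat\lambda_k}^{z_k}\frac{d\zeta}{z-\zeta}.
$$
Apply (3) to the sum of the measures $d\zeta$ on the segments, which has total variation at most $\ell$. ∎

### 4.5 Step 3: a dimension-free small-ball estimate

**Lemma 4.6.** For every $R\in\mathbb C^{N\times N}$, every real $c<0$ and every $\eta>0$,
$$
\mathbb P\big[\det(I-GR)\in c\,\mathcal N_\eta\big]\le5\eta .
$$

*Proof.* We may assume $\eta<1/5$. Since $c\mathcal N_\eta$ is open, approximation and Fatou's lemma allow us to assume that $R$ is invertible. Put $f(G)=\det(I-GR)$ and $r=\|R\|_F$.

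*The determinant is rarely negative when $r$ is small.* By Cauchy–Binet,
$$
f=\sum_{k=0}^N(-1)^k\sum_{|I|=|J|=k}\det G_{IJ}\,\det R_{JI}.
$$
Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. The sum of $|\det R_{JI}|^2$ over minors of order $k$ is the $k$th elementary symmetric function of the squared singular values of $R$, so it is at most $r^{2k}/k!$.

Thus $\mathbb Ef=1$, and $\mathbb E|f|^2\le(1-r^2)^{-1}$ when $r<1$. Cauchy–Schwarz gives $1\le\mathbb E|f|^2\cdot\mathbb P[\operatorname{Re}f\ge0]$. Hence
$$
\mathbb P[\operatorname{Re}f<0]\le\min(1,r^2). \tag{4}
$$

*A vector field with unit derivative.* Where $f\ne0$, let $K=(R^{-1}-G)^{-1}$ and $\beta=\|K\|_F^2$. Let $\partial_{ij}=\partial/\partial G_{ij}$, and let $\mathbf e_i$ denote the standard basis vectors. Then
$$
\frac{\partial_{ij}f}{f}=-K_{ji},\qquad
\partial_{ij}K=K\mathbf e_i\mathbf e_j^\top K,\qquad
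\sum_{i,j}\|\partial_{ij}K\|_F^2=\beta^2 .
$$
Define $v_{ij}=-\overline{K_{ji}}/\beta$. The derivative of the inversion $K\mapsto K/\|K\|_F^2$ is $\beta^{-1}$ times a real-linear isometry. Therefore
$$
\sum_{i,j}\|\partial_{ij}v\|_F^2=1. \tag{5}
$$
The field $v$ extends continuously by zero to $\{f=0\}$. Every line either lies in that set or meets it in finitely many points, so the extension is Lipschitz.

*The size of the field.* Let $\phi=\|v\|_F^2=1/\beta$ and $Q=KK^*K$, so that $\|Q\|_F\le\beta^{3/2}$. We have $\partial_{ij}\beta=2\operatorname{Re}Q_{ji}$ and $\partial_{ij}^2K=2K_{ji}\,\partial_{ij}K$. It follows that
$$
|\nabla\beta|^2\le4\beta^3,\qquad
\Delta\beta=2\beta^2+4\operatorname{Re}\sum_{i,j}K_{ji}Q_{ji}\ge-2\beta^2 .
$$
So wherever $f\ne0$,
$$
\Delta\phi=-\frac{\Delta\beta}{\beta^2}+\frac{2|\nabla\beta|^2}{\beta^3}\le10 .
$$

The null set $\{f=0\}$ contributes no singular term. Indeed, $\phi$ is $C^1$, with zero gradient on that set, because $v$ is Lipschitz and vanishes there. Elsewhere, the first and second partial derivatives of $K$ have Frobenius norm at most $\beta$ and $2\beta^{3/2}$, so the second partial derivatives of $\phi$ are bounded. Arguing along lines again shows that $\nabla\phi$ is Lipschitz.

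Gaussian integration by parts now gives $\frac d{da}\mathbb E\phi(\sqrt aG)=\frac12\mathbb E(\Delta\phi)(\sqrt aG)\le5$. Since $\phi(0)=r^{-2}$, we obtain $\mathbb E\|v\|_F^2\le r^{-2}+5$.

Let $\nabla^*v=\sum_{i,j}(G_{ij}v_{ij}-\partial_{ij}v_{ij})$. Apply the Gaussian divergence inequality [12, §1.3] to the real and imaginary parts of $v$. With (5), it gives
$$
\mathbb E|\nabla^*v|^2\le\mathbb E\|v\|_F^2+\mathbb E\sum_{i,j}\|\partial_{ij}v\|_F^2\le r^{-2}+6. \tag{6}
$$

*The test function.* On $\mathbb C=\mathbb R^2$, let
$$
h_0(w)=(1-|w|)_+\min(1,\eta/|w|)\,w .
$$
Then $|h_0|\le\eta$, and the real Jacobian of $h_0$ is symmetric. Its eigenvalues are $1-|w|$ and $1-2|w|$ for $|w|<\eta$. They are $\eta(1-|w|)/|w|$ and $-\eta$ for $\eta<|w|<1$, and zero for $|w|>1$.

Let $h$ be a mollification of $h_0$ at a scale $\varepsilon<\eta$. Then $|h|\le\eta$ and $h$ is compactly supported in $|w|<\pi/2$. Moreover $Dh\succeq-\eta I$ everywhere, and $Dh\succeq(1-2\eta)I$ on $|w|<\eta-\varepsilon$.

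Set $H(G)=h(w)$ if $f(G)=ce^w$ with $|w|<\pi/2$, and $H(G)=0$ otherwise. This is a smooth compactly supported function of $f$, and it vanishes unless $\operatorname{Re}f<0$. Where $w$ is defined, $v_{ij}=\overline{\partial_{ij}w}/|\nabla w|^2$, so
$$
\operatorname{Re}\sum_{i,j}v_{ij}\,\partial_{ij}H
=\frac{\sum_{i,j}\langle Dh(w)\,\partial_{ij}w,\ \partial_{ij}w\rangle_{\mathbb R^2}}{\sum_{i,j}|\partial_{ij}w|^2}
\ge\lambda_{\min}(Dh(w)).
$$
Elsewhere the left side is zero. Put $P=\mathbb P[f\in c\mathcal N_{\eta-\varepsilon}]$. Taking expectations, integrating by parts, and using Cauchy–Schwarz with (4) and (6), we find
$$
(1-2\eta)P-\eta(1-P)\le\operatorname{Re}\mathbb E[H\,\nabla^*v]
\le\eta\sqrt{\min(1,r^2)(r^{-2}+6)}\le\sqrt7\,\eta .
$$
Thus $P\le(1+\sqrt7)\eta/(1-\eta)\le5\eta$. Let $\varepsilon\to0$. ∎

### 4.6 Proof of Theorem 4.1

Take $C=40C_0/c_0$. We may assume that $D=d_\infty(\sigma(A),Z)>0$ and $t\le c_0/4$, since the claim is otherwise trivial. Choose $\gamma$ by Lemma 4.3 and $\mu$ by Theorem 4.4. Neither depends on $G$. Put $\eta=4C_0t/c_0$ and
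$$
\mathcal S=\{z\in\gamma:\hat p(z)/q(z)\in\mathcal N_\eta\}.
$$
On the event in the theorem, Lemma 4.5 gives
$$
\mu(\gamma\setminus\mathcal S)\le tD+C_0tD/\eta\le c_0D/2\le\mu(\gamma)/2 .
$$

For $\mu$-almost every $z$, we have $p(z)q(z)\ne0$, and then
$$
\hat p(z)/p(z)=\det\big(I-GR(z)\big),\qquad R(z)=W(zI-A)^{-1}U .
$$
Such a point lies in $\mathcal S$ exactly when this determinant lies in $c\mathcal N_\eta$, with $c=q(z)/p(z)<0$. Lemma 4.6 and Fubini's theorem give $\mathbb E\mu(\mathcal S)\le5\eta\,\mu(\gamma)$. By Markov's inequality, $\mathbb P[\mu(\mathcal S)\ge\mu(\gamma)/2]\le10\eta=Ct$. ∎

**Remark 4.7 (Confidence level).** The factor $1/\delta$ in (2) is needed already for $N=1$, where the error divided by $s_1$ is the modulus of a ratio of Gaussians. More batches remove it. Given independent fits $\hat\Lambda_0,\dots,\hat\Lambda_k$, conditioning on $\hat\Lambda_0$ shows that
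$$
d_\infty(\hat\Lambda_0,\Lambda)\le2C\max_jd_1(\hat\Lambda_0,\hat\Lambda_j)
$$
with probability at least $1-2^{-k}$.

## 5 Optimality of the Factor $N$, and the Role of the Noise

### 5.1 Conditions and statements

Until Section 5.4, the noise vectors are i.i.d. $\mathcal N(0,I)$ and the design is whitened, in the sense that
$$
\tfrac M4I\preceq S_j\preceq X_jX_j^\top\preceq MI,\qquad j=1,2. \tag{7}
$$
The symbols $O_P$ and $o_P$ refer to $N\to\infty$ and are uniform in the other parameters. We write $Y\asymp_Pa$ if both $Y/a$ and $a/Y$ are $O_P(1)$.

**Theorem 5.1 (A spurious parametric rate).** Let $N\ge5$, $M_0>0$ and $\theta=N^4/\sqrt{M_0}$. There is a real matrix $A$ with simple spectrum such that, for $M_0\le M\le N^2M_0$,
$$
s_\infty\asymp_P\theta\sqrt{M_0/M},\qquad\text{while}\qquad d_\infty(\hat\Lambda_j,\Lambda)\asymp_P\theta .
$$
Throughout this range, all but two eigenvalues of each fit lie at distance $(\frac12+o_P(1))\theta$ from $\Lambda$. If $M_0\ge N^{26}$, then $\|A\|_2\le1$.

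At $M=N^2M_0$, the floor understates the error by order $N$. Both inequalities in (2) are therefore sharp in $N$. By (2), the range of sample sizes cannot be extended upwards by more than a constant factor.

**Theorem 5.2 (Every honest confidence set pays the factor $N$).** There is an absolute $c>0$ with the following property. For all large $N$ and every design satisfying (7), there is a real matrix $A^\star$ with simple spectrum under which every honest confidence set has diameter at least $cN\operatorname{err}(A^\star)$ with probability at least $0.7$. This holds even if $B$ and the noise law are known.

### 5.2 Preparatory lemmas

An ordinary noisy Jordan block can have stray eigenvalues inside its circle [6], and the maximum matched distance would detect them. We suppress them by scaling the block so that the corner entry dominates the noise. A second, distant block supplies the $M^{-1/2}$ rate.

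Let $n=N-2$ and $L=N^5$. For real $a$, let $J_a$ be the $n\times n$ matrix with ones on the superdiagonal, $a$ in position $(n,1)$, and zeros elsewhere. Its spectrum is $\Omega(a)=\{z:z^n=a\}$.

If $a\ne0$ and $\rho=|a|^{1/n}$, conjugation by $\operatorname{diag}(\rho^k)$ turns $J_a$ into $\rho$ times an orthogonal matrix. So $J_a$ has eigenvector condition number at most $\max(|a|,|a|^{-1})$. Comparing moduli and arguments also gives, for nonzero real $a,a'$,
$$
d_\infty(\Omega(a),\Omega(a'))\le\max(|a|,|a'|)^{1/n}\,\frac{\big|\log|a/a'|\big|+\pi}{n}. \tag{8}
$$

Let $T$ be diagonal, with entries $N^2$ in positions $1$ and $n+1$, entries $N^{-2}$ in positions $n$ and $N$, and ones elsewhere. Define
$$
F_b=\begin{pmatrix}0&L\\L+b&0\end{pmatrix},\qquad
A_\tau=\theta\,T(J_\tau\oplus F_0)T^{-1}.
$$
For $0<\tau\le1$, the spectrum $\theta(\Omega(\tau)\cup\{\pm L\})$ is simple. Each row and column of $A_\tau$ has one nonzero entry, so $\|A_\tau\|_2=\theta LN^4=N^{13}/\sqrt{M_0}$.

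**Lemma 5.3 (The fitted spectrum).** Let $t=\sqrt{M_0/M}\in[1/N,1]$, $0<\tau\le t$ and $A=A_\tau$. There are centred Gaussians $\xi_j,\zeta_j$, with variances in $[1,4]$ and independent across halves, such that
$$
d_\infty\Big(\hat\Lambda_j/\theta,\ \ \Omega(\tau+t\xi_j)\cup\{\pm(L+t\zeta_j/2)\}\Big)=O_P(N^{-3/2}).
$$

*Proof.* Drop the index $j$. By (7), the entries of $E=\sqrt M(\hat A-A)$ are centred Gaussians with variances in $[1,4]$. Put $\xi=E_{n,1}$ and $\zeta=E_{N,n+1}$. The matrix $\hat A/\theta$ is similar to
$$
Q=(J_\tau\oplus F_0)+tN^{-4}T^{-1}ET .
$$
The multiplier $N^{-4}T_{kk}/T_{ii}$ of $tE_{ik}$ equals $1$ when $i\in\{n,N\}$ and $k\in\{1,n+1\}$. It is at most $N^{-2}$ on the other entries of those rows and columns, and at most $N^{-4}$ elsewhere. Apart from four entries, the noise term therefore has expected squared Frobenius norm at most $20t^2N^{-3}$. In blocks of sizes $n$ and $2$, and in operator norm,
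$$
Q_{11}=J_{\tau+t\xi}+O_P(tN^{-3/2}),\qquad
Q_{22}=F_{t\zeta}+O_P(tN^{-3/2}),\qquad
Q_{12},Q_{21}=O_P(1).
$$

Let $Y=Q_{12}Q_{22}^{-1}=O_P(1/L)$. Then
$$
\begin{pmatrix}I&-Y\\0&I\end{pmatrix}Q\begin{pmatrix}I&Y\\0&I\end{pmatrix}
=\begin{pmatrix}Q_{11}-YQ_{21}&(Q_{11}-YQ_{21})Y\\Q_{21}&Q_{22}+Q_{21}Y\end{pmatrix}.
$$
A further conjugation by $\sqrt L\,I_n\oplus I_2$ makes both off-diagonal blocks $O_P(L^{-1/2})$. Since $L^{-1/2}\le tN^{-3/2}$, the matrix $Q$ is similar to
$$
(J_{\tau+t\xi}\oplus F_{t\zeta})+O_P(tN^{-3/2}).
$$

We have $|\tau+t\xi|\asymp_Pt$, so the direct sum has eigenvector condition number $O_P(1/t)$. Also $|\tau+t\xi|^{1/n}=1+o_P(1)$, so its eigenvalues are at least $1/N$ apart with probability tending to one. The Bauer–Fike discs have radius $O_P(N^{-3/2})$ and are thus disjoint with probability tending to one. By continuity, each then contains exactly one perturbed eigenvalue. Finally, the eigenvalues of $F_{t\zeta}$ are $\pm\sqrt{L(L+t\zeta)}=\pm(L+t\zeta/2)+O_P(1/L)$. ∎

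**Lemma 5.4 (Two points).** Suppose the Kullback–Leibler divergence between the laws of the data under $A$ and $A^\star$ is at most $1/100$. Then, under $A^\star$, every honest confidence set has diameter at least $d_\infty(\sigma(A),\sigma(A^\star))$ with probability at least $0.7$.

*Proof.* By Pinsker's inequality, the total variation distance is less than $0.1$. Under $A^\star$, the set therefore contains $\sigma(A)$ with probability at least $0.8$. It contains $\sigma(A^\star)$ with probability at least $0.9$. ∎

### 5.3 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Take $A=A_\tau$ with $\tau=2^{-n}\le1/N$. Its $n$ small eigenvalues are equally spaced on the circle of radius $\theta/2$. By Lemma 5.3, the $n$ small fitted eigenvalues have modulus $(1+o_P(1))\theta$, and the other two have error $O_P(\theta t)$. This proves the claims about the true error.

By (8) and Lemma 5.3, the small eigenvalues of the two fits can be matched within $O_P(\theta/N)$. The large ones, and hence the spectral radii, differ by
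$$
\theta\big(t|\zeta_1-\zeta_2|/2+O_P(N^{-3/2})\big)\asymp_P\theta t .
$$
The difference of spectral radii is a lower bound for $s_\infty$, and $t\ge1/N$. Hence $s_\infty\asymp_P\theta t$. ∎

*Proof of Theorem 5.2.* Set $M_0=M/N^2$, so that $t=1/N$. Let $A=A_{2^{-n}}$ and $A^\star=A_{t/10}$. Lemma 5.3 and (8) give $\operatorname{err}(A^\star)=O(\theta/N)$.

The two matrices differ only in position $(n,1)$. For large $N$, the difference is at most $\theta N^{-4}t/10=1/(10\sqrt M)$. By (7), the divergence between their data laws is at most
$$
\frac12\cdot\frac1{100M}\sum_{i=1}^M\Psi_1(x_i)^2\le\frac1{100}.
$$
Their small eigenvalues have moduli $\theta/2$ and $\theta(10N)^{-1/n}$, so for large $N$ their spectra are at least $\theta/3$ apart. Lemma 5.4 completes the proof. ∎

### 5.4 Feature-dependent noise

In a sparse dictionary, different active features may produce noise in different coordinates. This violates separability, and no polynomial factor then suffices.

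**Theorem 5.5 (Exponential loss without separability).** There is $c>0$ such that the following holds for all large odd $N$. Consider a one-hot dictionary with no controls and $m$ samples of each feature in each half. There are matrices $A,A^\star$ and a known Gaussian noise law, independent across samples and with covariance depending on the active feature, such that:

1. under $A$, $s_1=O_P(e^{-cN}m^{-1/2})$, while $d_\infty(\hat\Lambda_1,\Lambda)\ge m^{-1/2}$ with probability tending to one;
2. under $A^\star$, every honest confidence set has diameter at least $e^{cN}\operatorname{err}(A^\star)$ with probability at least $0.7$.

*Proof.* Write $N=2n-1$, and take two directed $n$-cycles sharing exactly one vertex. An edge $k\to k'$ represents the matrix entry $(k',k)$. A matrix supported on this graph, with weight products $w_1,w_2$ around the cycles, has characteristic polynomial $z^{n-1}(z^n-w_1-w_2)$.

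For each edge $k\to k'$ of the first cycle, give the samples with active feature $k$ standard normal noise in coordinate $k'$. There is no other noise. In units of $m^{-1/2}$, each fit then adds independent standard normals $g_1,\dots,g_n$ to the edges of that cycle.

Since $\mathbb E|1+g_1/b|^{1/2}=1-1/(8b^2)+o(b^{-2})$ as $b\to\infty$, we can fix $b\ge10$ for which this expectation is less than $1$. In the same units, give the first cycle the weights $\tau,b,\dots,b$. Give the second cycle weights with product $-\omega$, where $\omega=b^{n-1}/10$.

Let $A$ correspond to $\tau=1/10$ and $A^\star$ to $\tau=0$. Then $A$ is nilpotent, while the nonzero eigenvalues of $A^\star$ solve $z^n=-\omega$ and have modulus tending to $b$. Under either matrix, the fitted product satisfies
$$
\frac{\hat w_1}{\omega}=10(\tau+g_1)\prod_{k=2}^n\Big(1+\frac{g_k}b\Big)=O_P(e^{-c'n})
$$
for some $c'>0$, by Markov's inequality for the moment of order $1/2$.

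Under either matrix, both fits are therefore exponentially close to $\sigma(A^\star)$. This gives the first claim and bounds $\operatorname{err}(A^\star)$. The divergence between the data laws is $2m\cdot\frac12\cdot\frac1{100m}=\frac1{100}$, so Lemma 5.4 gives the second claim. ∎

## 6 Implications for Cross-Model Universality

The criterion in [1, §11.7] declares two models distinct when their fitted spectra differ by more than the larger split-half floor. Sampling error alone can exceed this threshold by order $N$. Primes below refer to the second model.

**Corollary 6.1 (Comparing two models).** Suppose both models satisfy Assumption 1, with independent noise.

1. If $\Lambda=\Lambda'$, then $d_\infty(\hat\Lambda_1,\hat\Lambda_1')\le(2C/\delta)(s_1+s_1')$ with probability at least $1-\delta$.
2. In all cases, $d_\infty(\Lambda,\Lambda')\le(1+4C/\delta)\,d_1(\hat\Lambda_1,\hat\Lambda_1')$ with probability at least $1-\delta$.
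3. In the setting of Section 5.1, there are similar matrices $A,A'$ whose floors are both $O_P(\theta/N)$, while $d_\infty(\hat\Lambda_1,\hat\Lambda_1')\ge(\frac12-o_P(1))\theta$.

*Proof.* Part 1 follows from (2) at level $\delta/2$ for each model.

For part 2, Theorem 4.1 bounds each of $d_\infty(\Lambda,\hat\Lambda_1')$ and $d_\infty(\Lambda',\hat\Lambda_1)$ by $(2C/\delta)d_1(\hat\Lambda_1,\hat\Lambda_1')$, each with failure probability at most $\delta/2$. Now use the triangle inequality.

For part 3, take $A$ from Theorem 5.1 at $M=N^2M_0$, and let $A'=\theta(\frac12J_1\oplus F_0)$. This matrix is normal and has the same simple spectrum as $A$, with gap of order $\theta/N$. Since $\|\hat A_j'-A'\|_F=O_P(N/\sqrt M)=O_P(\theta N^{-4})$, Bauer–Fike bounds its spectral error by $O_P(\theta N^{-4})$. Theorem 5.1 gives the rest. ∎

## 7 Discussion

Our examples are consistent with the identifiability bound of [1]. The matrix in Theorem 5.1 has exponentially ill-conditioned eigenvectors, and $M$ lies below the sample threshold. The data cannot reliably exclude such a matrix, because it is statistically close to $A^\star$ of Theorem 5.2, whose eigenvector condition number is polynomial in $N$.

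There are three main limitations. First, we have not evaluated $C$, which comes from Tolsa's theorem, so (2) fixes the form and order of an error bar but not a practical numerical multiplier. Second, the upper bound covers sampling error under Assumption 1 and does not address dictionary misspecification. Third, the lower bounds are asymptotic worst cases. They show what split-half measurements cannot establish, and do not show that the spectra reported in [1] are inaccurate.

It remains open to find the best factor when the eigenvector condition number is known in advance to be bounded. It would also be useful to find a proof of Theorem 4.1 with a small explicit constant.

## 8 Conclusion

Under separable Gaussian noise, the largest split-half distance can understate the error of a Koopman spectrum by order $N$, and by no more. Summing the matched distances gives an error bar that is valid for every realisation. Its worst-case width relative to the actual error is optimal, up to an absolute constant, among all honest confidence sets.

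## References

[1] A. Dhor and P.-Y. Chen. Intrinsic structure: spectral identifiability for mechanistic interpretability. arXiv:2608.10172, 2026.

[2] F. L. Bauer and C. T. Fike. Norms and exclusion theorems. *Numer. Math.* 2, 1960.

[3] L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

[4] C. Wormell. Sampling pseudospectrum for data-driven matrices. arXiv:2605.15234, 2026.

[5] G. Conradie, N. Boullé, J.-C. Loiseau, S. L. Brunton and M. J. Colbrook. Trustworthy Koopman operator learning: invariance diagnostics and error bounds. arXiv:2603.15091, 2026.

[6] E. B. Davies and M. Hager. Perturbations of Jordan matrices. *J. Approx. Theory* 156, 2009.

[7] M. Vogel and O. Zeitouni. Deterministic equivalence for noisy perturbations. arXiv:2001.09024, 2020.

[8] R. Bhatia, L. Elsner and G. Krause. Bounds for the variation of the roots of a polynomial and the eigenvalues of a matrix. *Linear Algebra Appl.* 142, 1990.

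[9] X. Tolsa. Painlevé's problem and the semiadditivity of analytic capacity. *Acta Math.* 190, 2003.

[10] X. Tolsa. *Analytic Capacity, the Cauchy Transform, and Non-homogeneous Calderón–Zygmund Theory*. Birkhäuser, 2014.

[11] J. M. Anderson and V. Ya. Eiderman. Cauchy transforms of point masses: the logarithmic derivative of polynomials. *Ann. of Math.* 163, 2006.

[12] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[13] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[14] A. Basak and O. Zeitouni. Outliers of random perturbations of Toeplitz matrices with finite symbols. arXiv:1905.10244, 2019.

[15] M. G. Low. On nonparametric confidence intervals. *Ann. Statist.* 25, 1997.

[16] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1995.
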